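# Bootstrapping the Orthogonal Random Forest: Exact Coverage without Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of the orthogonal random forest (Oprescu, Syrgkanis and Wu, 2019) keeps observations apart twice: inside each honest tree, and between the two stages. The intervals reported for the method come from Efron's bootstrap, which copies observations across both barriers. We ask whether such intervals are valid. We show that the bootstrap can be inconsistent for an honest, asymptotically normal forest, so that the normal and basic intervals have coverage tending to zero. Nevertheless, the percentile interval is asymptotically exact for every regular splitting rule, with no stability assumption. If the two stages are split after resampling, it is too wide by a factor of exactly $\sqrt2$. The result covers the Forest Lasso, and we find the threshold at which each barrier matters. With $n$ observations and subsamples of size $s$, leaves may have size $n/s$ and no more, up to logarithms. A nuisance rate just above the fourth root, measured in $\ell_q$, suffices if and only if $q\le4$.

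## 1 Introduction

Forest methods for causal inference estimate a parameter $\theta_0(x)$ that solves a conditional moment equation

$$\mathbb E[\psi(Z;\theta,h_0(x,W))\mid X=x]=0,$$

where $h_0$ is an unknown nuisance function. The *orthogonal random forest* (ORF) of Oprescu, Syrgkanis and Wu (2019), hereafter OSW, fits $h_0$ on one half of the data and solves a forest-weighted version of the equation on the other half. Each tree is *honest*: the responses that it averages play no part in choosing its splits. OSW use both separations to prove asymptotic normality. For intervals they point to the bootstrap of little bags, but the intervals that they plot come from rerunning the method on bootstrap samples.

Is that valid? Normality does not settle the matter. Their theory needs subsamples of size $s\ge n^{0.87}$, so a tree grown on a bootstrap sample sees order $s^2/n\to\infty$ repeated observations. Its input looks nothing like an i.i.d. sample, and it is no longer honest. If the stages are split after resampling, about 39% of the second-stage entries also appear in the first stage. Nothing in the theory restricts how a greedy splitting rule reacts to this.

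We give the following answer.

1. The percentile interval is asymptotically exact for every regular honest forest. It is conservative by a factor $\sqrt2$ if the stages are split after resampling (Theorem 4.3).
2. This is not a consequence of bootstrap consistency. Under the same assumptions, the normal and basic intervals can have coverage tending to zero (Theorem 6.1).
3. The conditions on the nuisance norm and the leaf size are sharp, the latter up to logarithms (Theorems 5.2 and 6.2).

The explanation is that the bootstrap describes a different estimator, namely the forest whose trees sample *with* replacement. The bootstrap distribution is centered at that estimator and has its variance. The percentile interval never refers to the original estimate, so it does not matter whether the two forests agree. What remains is to control the bias caused by lost honesty. Here geometry helps: few observations can ever share a leaf with $x$, and few of those are repeated.

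Earlier inference for adaptive forests avoids resampling with replacement. Wager and Athey (2018) use the infinitesimal jackknife, and Athey et al. (2019) and Ritzwoller and Syrgkanis (2024) use half-sampling. Biau and Scornet (2016) discuss why bootstrap samples are hard to analyze. Efron's bootstrap is known to be consistent for nondegenerate $U$-statistics of fixed order (Bickel and Freedman, 1981) and for subsampled nearest neighbors, whose weights are explicit (Demirkaya et al., 2024). Repeated observations invalidate it for matching (Abadie and Imbens, 2008) and interfere with cross-fitting (Ohlendorff et al., 2025). We know of no earlier coverage theorem for Efron's bootstrap with general data-dependent splits.

Several of our tools are borrowed. Zhou et al. (2021) rewrite ensembles sampled with replacement as $U$-statistics. The geometric argument rests on the potential nearest neighbors of Lin and Jeon (2006). Our shrinkage bound, variance bound and last step of the linearization adapt arguments of Wager and Athey (2018). Efron (2014) advocates intervals centered at a bagged estimate.

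## 2 Inference via Resampled Orthogonal Moments

Let $Z_1,\dots,Z_N$ be i.i.d. observations, which we call the *pool*. Each contains a feature $X\in[0,1]^d$ whose density satisfies $\sup f/\inf f\le\Lambda$. The target $x$, the dimension $d$ and $\Lambda$ are fixed. The distribution and the tree learner may otherwise depend on $n$.

Draw $Z_1^*,\dots,Z_n^*$ from the pool with replacement. We consider two schemes.

- **$N=n$.** The two stages are resampled separately, or a single sample serves for both.
- **$N=2n$.** All $2n$ observations are resampled and then split. The $Z_i^*$ form the second-stage half.

A forest of $B$ trees gives weights $a_i\ge0$ that sum to one. Write $F^*(v)=\sum_ia_iv(Z_i^*)$.

The nuisance enters the score through a fixed number of linear indices $h=\mathbf W\nu$, where $\nu\in\mathbb R^{d_\nu}$ and the matrix $\mathbf W$ is a function of $Z$. Link functions are absorbed into $\psi$. This covers the linear and logistic treatment effect models of OSW. Given a first-stage estimate $\hat\nu^*$ of $\nu_0=\nu_0(x)$, the bootstrap estimate $\hat\theta^*$ solves

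$$F^*\big(\psi(\,\cdot\,;\theta,\mathbf W\hat\nu^*)\big)=0.$$

We allow $\hat\nu^*$ to depend on all the data and on the forest. The estimate from the original data is $\hat\theta$.

Fix a vector $\beta$, a level $1-\gamma$ and $z=\Phi^{-1}(1-\gamma/2)$. Let $Q_u$ and $\hat\tau$ be the $u$-quantile and the standard deviation of $\langle\beta,\hat\theta^*\rangle$ given the pool. The three usual intervals for $\langle\beta,\theta_0\rangle$ are:

- *percentile:* $[Q_{\gamma/2},Q_{1-\gamma/2}]$;
- *basic:* $[2\langle\beta,\hat\theta\rangle-Q_{1-\gamma/2},\ 2\langle\beta,\hat\theta\rangle-Q_{\gamma/2}]$;
- *normal:* $\langle\beta,\hat\theta\rangle\pm z\hat\tau$.

We write $\mathbb P_N$ and $\mathbb P_n^*$ for averages over the pool and over the bootstrap sample. The symbols $O_P$ and $o_P$ refer to all the randomness jointly. Constants $c,C$ do not depend on $n$, and $n$ is large.

## 3 Forests with Repeated Observations

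Each tree receives the entries at $s=2m$ distinct random positions of the sample, in random order. The first $m$ form its *splitting half* and the rest its *estimation half*. The tree makes axis-aligned splits and averages over the estimation entries in the leaf $L\ni x$. The forest averages the trees.

Entries are counted with multiplicity. Let $M$ be the largest multiplicity in the estimation half.

**Specification 1 (Forest Regularity).**

- **Honesty.** The splits depend only on the splitting half, the features of the estimation half, and internal randomness.
- **Balance.** Each child receives at least a fraction $\rho\le0.2$ of its parent's estimation entries.
- **Leaf size.** Each leaf has between $r$ and $2rM-1$ estimation entries.
- **Random splits.** Given the input and the earlier splits, each coordinate is chosen with probability at least $\pi_0/d$.

Here $\rho,\pi_0>0$ are fixed. Without repeats this is the specification of OSW. The factor $M$ keeps it feasible with repeats: a node with $c\ge2rM$ entries has a median split with at least $\lceil(c-M)/2\rceil\ge\max(r,c/4)$ entries on each side.

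A tree in the bootstrapped forest sees $Z_{I_1},\dots,Z_{I_s}$, where the $I_a$ are i.i.d. uniform on $[N]$. For any randomized real statistic $t$ of this list, define

$$\mu=\mathbb Et,\qquad\phi(Z_1)=N\big(\mathbb E[t\mid Z_1]-\mu\big).\tag{1}$$

Thus $\phi$ is the influence function of the ensemble that samples with replacement. Our first result makes no use of the tree structure.

**Theorem 3.1 (Linearization).** *Let $s\le n/2$, and let $F^*$ be the average of $t$ over $B$ independent random sublists of the bootstrap sample. Then*

$$\|F^*-\mu-\mathbb P_n^*\phi\|_{L^2}\le\big(5s/n+B^{-1/2}\big)\|t\|_{L^2}.$$

Call a pool index *leaked* if it occurs in both halves of a tree, and *clean* if it occurs only in the estimation half. Let $w_i$ be the tree's total weight on pool index $i$. Fix

$$0<\kappa<\frac{\rho\,\pi_0}{\Lambda\,d\log(1/\rho)}.$$

**Theorem 3.2 (Leakage and Shrinkage).** *If $n^cr\le s\le n^{1-c}$, every tree satisfying Specification 1 has*

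$$\mathbb E\sum_{i\text{ leaked}}w_i\le C\,\frac sn\log^dn,\qquad\mathbb E\operatorname{diam}(L)\le C(s/r)^{-\kappa}.$$

The first bound holds even for a rule that searches for leaked observations.

## 4 Coverage and Asymptotic Analysis

Let $q\in[1,\infty]$ have conjugate exponent $q'$. Write $\psi_0$, $\dot\psi$ and $D$ for the score and its Jacobians in $\theta$ and $\nu$, all evaluated at $(\theta_0,\nu_0)$. Call a function $v(Z)$ *regular* in a given norm if $\|v\|\le C$ and $\bar v(x')=\mathbb E[v\mid X=x']$ satisfies $\|\bar v(x')-\bar v(x)\|\le C\|x'-x\|$.

**Assumption 4.1.**

1. **Local Orthogonality.** $\mathbb E[\psi_0\mid X=x]=0$ and $\mathbb E[D\mid X=x]=0$.
2. **Identifiability.** The parameter set $\Theta$ is fixed, bounded, convex and finite-dimensional. On it, $\|\mathbb E[\psi(Z;\theta,\mathbf W\nu_0)\mid X=x]\|\ge c\|\theta-\theta_0\|$. A solution $\hat\theta^*\in\Theta$ exists with probability tending to one.
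3. **Curvature.** $\Gamma=\mathbb E[\dot\psi\mid X=x]$ satisfies $\|\Gamma^{-1}\|\le C$.
4. **Smoothness of Scores.** The rows of $\mathbf W$ have $\ell_{q'}$ norm at most one. The score and its first two derivatives in $(\theta,h)$ are bounded by $C$ for $\theta\in\Theta$ and $\|h-\mathbf W\nu_0\|\le1$.
5. **Smooth Signal.** The functions $\dot\psi$ and $\psi(\,\cdot\,;\theta,\mathbf W\nu_0)$, $\theta\in\Theta$, are regular. The rows of $D$ are regular in $\ell_{q'}$.
6. **Noise.** The function $v_0=-\beta^\top\Gamma^{-1}\psi_0$ has $\operatorname{Var}(v_0\mid X)\ge c$.

Define

$$\underline\tau=\sqrt{\frac{s}{nr\log^dn}},\qquad\Delta_q=\begin{cases}\sqrt{(s/n)\log(ed_\nu)},&q<2,\\(s/n)^{1/q},&q\ge2.\end{cases}$$

**Assumption 4.2.**

1. **Undersmoothing.** $s\le n^{1-c}$ and $(s/r)^{-\kappa}+B^{-1/2}=o(\underline\tau)$.
2. **Small Leaves.** $rs\log^{3d}n=o(n)$.
3. **Nuisance Rate.** $\|\hat\nu^*-\nu_0\|_q=O_P(\chi)$, where $\chi^2+\chi\Delta_q=o(\underline\tau)$.

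For uniform features, $\kappa$ can be taken equal to the shrinkage exponent $1/(2\alpha d)$ of OSW, because $\log\frac1{1-\rho}<2\rho$. With bounded $r$ and enough trees, conditions 1 and 2 then hold for $s=n^a$ whenever $\alpha d/(1+\alpha d)<a<1$. This is the range of their normality theorem.

**Theorem 4.3 (Percentile Coverage).** *Suppose Specification 1 and Assumptions 4.1 and 4.2 hold. There are numbers $\tau$ with $c\underline\tau\le\tau\le C\sqrt{s/n}$, and variables $G\to_d\mathcal N(0,n/N)$, such that for every fixed $u\in(0,1)$,*

$$Q_u=\langle\beta,\theta_0\rangle+\tau\big(G+\Phi^{-1}(u)+o_P(1)\big).$$

*The coverage of the percentile interval therefore converges to*

$$2\Phi\big(z\sqrt{N/n}\big)-1.$$

For $N=n$ the interval is exact. For $N=2n$ its width reflects $n$ observations, while its center uses all $2n$. A nominal 98% interval then has limiting coverage 99.9%, and shrinking it about its midpoint by $\sqrt2$ makes it exact.

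The proof also shows that $\hat\theta$ is asymptotically normal when one sample serves for both stages (Remark C.2). OSW found experimentally that this variant deteriorates as $s/n$ grows. There is no conflict, since we require $s/n\to0$.

## 5 Nuisance Estimation: Resampled Forest Lasso

Assumption 4.2 concerns a first stage fitted to data with repeats. We verify it for the Forest Lasso of a response $T$ on controls $W\in[-1,1]^{d_\nu}$:

$$\hat\nu^*\in\arg\min_\nu\ \tfrac12F^*\big((T-\langle W,\nu\rangle)^2\big)+\lambda\|\nu\|_1.$$

Here $F^*$ is the first-stage forest, which may coincide with the second-stage forest. Several regressions are handled by stacking their coefficients.

**Theorem 5.1 (Resampled Forest Lasso).** *Assume Specification 1 and conditions 1 and 2 of Assumption 4.2. Let $\nu_0$ be $k$-sparse, and let $W(T-\langle W,\nu_0\rangle)$ and $WW^\top$ be regular in the entrywise maximum norm. Suppose their conditional means at $x$ are zero and at least $cI$, respectively. If $\lambda=\Delta_1\log n$ and $k\lambda\to0$, then $\|\hat\nu^*-\nu_0\|_1=O_P(k\lambda)$.*

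For bounded $r$, Theorem 4.3 thus applies when $k\sqrt{\log(ed_\nu)}\le(n/s)^{1/4-\epsilon}$. This is the sparsity exponent of OSW. As in Belloni et al. (2014), Hölder's inequality takes the place of sample splitting.

The normality theorem of OSW allows the nuisance error to be measured in any $\ell_q$ norm. Resampling distinguishes between these norms.

**Theorem 5.2 (The Threshold $q=4$).** *Assume Specification 1, bounded $r$, and condition 1 of Assumption 4.2.*

*(a) Let $q\le4$ and $\log d_\nu\le\sqrt{n/s}$. Under Assumption 4.1, the conclusion of Theorem 4.3 holds for every first stage with $\|\hat\nu^*-\nu_0\|_q=O_P((s/n)^{1/4+\epsilon})$ for some $\epsilon>0$.*

*(b) Let $q>4$ and $N=2n$. There are a treatment effect model satisfying Assumption 4.1, an $\epsilon>0$, and a learner using only the first-stage half, such that $\|\hat\nu^*-\nu_0\|_q\le(s/n)^{1/4+\epsilon}$ always holds and the percentile interval has coverage tending to zero.*

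## 6 Limits of the Bootstrap

Both results in this section use the simplest model. The feature $X$ is uniform, $Y$ is an independent random sign, and $\psi=Y-\theta$. There is no nuisance, $\theta_0=0$ and $N=n$.

**Theorem 6.1 (Inconsistency).** *For $d=2$ there is a forest with $r\asymp\log^3n$ that satisfies the assumptions of Theorem 4.3 and has the following properties. The estimate $\hat\theta$ is unbiased and asymptotically normal, but $\hat\tau^2/\operatorname{Var}(\hat\theta)\to0$ in probability. The coverage of the normal and basic intervals tends to $0$, while that of the percentile interval tends to $1-\gamma$.*

**Theorem 6.2 (Large Leaves).** *Let $d=1$, $x=1/2$, $n^cr\le s\le n^{1-c}$ and $Bs/n\to\infty$. If $rs/(n\log n)\to\infty$, there is a forest satisfying Specification 1 whose percentile interval has limiting coverage*

$$\Phi\big(z-\sqrt{2/\pi}\big)-\Phi\big(-z-\sqrt{2/\pi}\big)<1-\gamma.$$

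A nominal 95% interval then covers with probability about 87%. Taking $s=n^{1-a}$, $r=n^{2a}$ and $B=n$ with $a$ small violates only the Small Leaves condition.

The rules in these two theorems are built to react to repeats. They show what honesty and regularity can guarantee. We do not claim that the bootstrap is inconsistent for the particular splitting criterion of OSW. By Theorem 4.3, the percentile interval is valid either way. Our results are pointwise in $x$ and do not cover $s\asymp n$ or cross-validated penalties.

## References

- Abadie, A. and Imbens, G. (2008). On the failure of the bootstrap for matching estimators. *Econometrica*.
- Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. *Annals of Statistics*.
- Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*.
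- Biau, G. and Scornet, E. (2016). A random forest guided tour. *TEST*.
- Bickel, P. and Freedman, D. (1981). Some asymptotic theory for the bootstrap. *Annals of Statistics*.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
- Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Demirkaya, E. et al. (2024). Optimal nonparametric inference with two-scale distributional nearest neighbors. *JASA*.
- Efron, B. (2014). Estimation and accuracy after model selection. *JASA*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Lin, Y. and Jeon, Y. (2006). Random forests and adaptive nearest neighbors. *JASA*.
- Ohlendorff, J. S. et al. (2025). Cheap subsampling bootstrap confidence intervals with applications to longitudinal causal inference. arXiv:2501.10289.
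- Oprescu, M., Syrgkanis, V. and Wu, Z. S. (2019). Orthogonal random forest for causal inference. *ICML*. arXiv:1806.03467.
- Ritzwoller, D. and Syrgkanis, V. (2024). Order-explicit linearization of high-dimensional $U$-statistics. arXiv:2405.07860.
- Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *JASA*.
- Zhou, Z., Mentch, L. and Hooker, G. (2021). $V$-statistics and variance estimation. *JMLR*.

## A Linearization of Resampled $U$-Statistics

A symmetric kernel $H$ of order $s$ has an orthogonal Hoeffding decomposition $H=\mathbb EH+\sum_{S\ne\emptyset}h_{|S|}(Z_S)$, with $\sum_k\binom sk\mathbb Eh_k^2=\operatorname{Var}H$. Its $U$-statistic $U$ on $n$ i.i.d. points therefore satisfies

$$\mathbb E\big(U-\mathbb EH-s\,\mathbb P_nh_1\big)^2=\sum_{k\ge2}\frac{\binom sk^2}{\binom nk}\mathbb Eh_k^2\le(s/n)^2\operatorname{Var}H.\tag{2}$$

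**Proof of Theorem 3.1.** Normalize $\|t\|_{L^2}=1$, and write $\mathbf Z$ for the pool. Let $H$ be the average of $t$ over its internal randomness and the order of its input. Let $U^*$ be the $U$-statistic with kernel $H$ on the bootstrap sample. Given that sample, $F^*$ is an average of $B$ i.i.d. terms with mean $U^*$. Hence $\|F^*-U^*\|_{L^2}\le B^{-1/2}$.

*Step 1: the center is a $U$-statistic.* Given $I=(I_1,\dots,I_s)$, choose $J$ uniformly among the ordered $s$-tuples of distinct indices that contain every $I_a$. Define $\sigma:[s]\to[s]$ by $I_a=J_{\sigma(a)}$.

Relabeling $[N]$ preserves the joint law, fixes $\sigma$, and acts transitively on the values of $J$. So $J$ is uniform and independent of $\sigma$. The law of $\sigma$ is invariant under permuting its values, so the kernel

$$\bar H(z_1,\dots,z_s)=\mathbb E_\sigma H(z_{\sigma(1)},\dots,z_{\sigma(s)})$$

is symmetric. Thus $V=\mathbb E[H(Z_I)\mid\mathbf Z]$ is the $U$-statistic with kernel $\bar H$ on the pool.

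Let $h_k$ be the Hoeffding components of $\bar H$. Since $\mathbb E[V\mid Z_1]-\mu=(s/N)h_1(Z_1)$, definition (1) gives $\phi=sh_1$. Apply (2) to $V$, and to $U^*$ conditionally on $\mathbf Z$:

$$V=\mu+\mathbb P_N\phi+R_1,\qquad U^*=V+\frac sn\sum_{a=1}^ng(i_a^*)+R_2.\tag{3}$$

Here $\|R_1\|_{L^2},\|R_2\|_{L^2}\le s/n$, the $i_a^*$ are the resampled indices, and $g(i)=\mathbb E[H(Z_I)\mid\mathbf Z,I_1=i]-V$.

*Step 2: removing multiplicities.* Put $g'(i)=\mathbb E[\bar H(Z_J)\mid\mathbf Z,i\in J]-V$. Let $K_i$ be the multiplicity of $i$ in $I$, and let $A_i=1\{i\in J\}$. By symmetry,

$$\frac sN\big(g(i)-g'(i)\big)=\mathbb E[(K_i-A_i)H(Z_I)\mid\mathbf Z].$$

We have $K_iA_i=K_i$ and $\mathbb EK_i=\mathbb EA_i$, so

$$\mathbb E(K_i-A_i)^2=\mathbb EK_i(K_i-1)=s(s-1)/N^2.$$

The vector $K-A$ is exchangeable and sums to zero. Its covariance matrix thus has norm $s(s-1)/(N(N-1))\le(s/N)^2$. Applying Cauchy–Schwarz to each unit linear combination of its coordinates gives

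$$\mathbb E\sum_i\big(g(i)-g'(i)\big)^2\le1.\tag{4}$$

*Step 3: comparing $g'$ with $h_1$.* Let $p_k=\binom sk/\binom Nk\le(s/N)^k$. For $|S|=k$, the probability that $S\subset J$ given $i\in J$ is $\frac Nsp_k$ if $i\in S$, and $\frac Nsp_k\frac{s-k}{N-k}$ otherwise. Up to a term that does not depend on $i$, the difference $g'(i)-h_1(Z_i)$ therefore equals

$$-\frac{s-1}{N-1}h_1(Z_i)+\sum_{k\ge2}\frac Ns\,p_k\,\frac{N-s}{N-k}\sum_{S\ni i,\ |S|=k}h_k(Z_S).$$

Use orthogonality, the identity $p_k\binom{N-1}{k-1}=\frac kN\binom sk$, and $s\le N/2$. The second moment of this expression is at most

$$\frac sN\mathbb Eh_1^2+\frac1N\sum_{k\ge2}k(s/N)^{k-2}\binom sk\mathbb Eh_k^2\le\frac2N.\tag{5}$$

The function $e(i)=g(i)-h_1(Z_i)+\mathbb P_Nh_1$ has pool average zero. Centering does not increase the empirical $L^2$ norm, so (4) and (5) give $\mathbb E\,\mathbb P_Ne^2\le6/N$. Consequently $\frac sn\sum_ae(i_a^*)$ has $L^2$ norm at most $\sqrt6\,s/n$. Substituting in (3) finishes the proof, since $2+\sqrt6<5$. ∎

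We also record an identity. Let $S$ be the set of pool indices in the input of $t$. The other observations are independent of $t$, so every centered $h$ satisfies

$$\mathbb E[\phi h]=\mathbb E\Big[t\sum_{i\in S}h(Z_i)\Big].\tag{6}$$

Taking $h=\phi$ gives the first bound below. The second follows from $\Pr(1\in S)\le s/N$.

$$\mathbb E\phi^2\le s\,\mathbb Et^2,\qquad\|\phi\|_\infty\le2s\|t\|_\infty.\tag{7}$$

## B Leakage, Bias and Variance

We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) in the following form. For $j\le2n$ i.i.d. draws from any law $P$ on $\mathbb R^d$, with probability at least $1-n^{-6}$ the empirical law $P_j$ satisfies

$$\big|\sqrt{P_j(R)}-\sqrt{P(R)}\big|\le C\sqrt{\log n/j}\quad\text{for every rectangle }R.$$

Apply it to the pool, and then to the estimation half given the pool. Also, $\Pr(M>M_0)\le N(s/N)^{M_0+1}$. When $s\le n^{1-c}$, there is thus a constant $M_0$ such that the following event $\mathcal E$ has probability at least $1-n^{-5}$:

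$$M\le M_0,\qquad\Big|\sqrt{\#(R)/m}-\sqrt{\Pr(X\in R)}\Big|\le C\sqrt{\frac{\log n}{m}}\ \text{ for all rectangles }R.$$

Here $\#(R)$ counts estimation entries. The event depends only on the estimation features.

**Proof of Theorem 3.2.** On $\mathcal E$ the leaf has fewer than $2rM_0$ entries, so its volume is at most $u=Cr\log n/s$. For each $x'\in L$, the rectangle spanned by $x$ and $x'$ lies in $L$. Hence $L$ is contained in the deterministic set

$$A=\Big\{x':\prod_l|x'_l-x_l|\le u\Big\}.$$

The volume of $A$ is at most $2^du\sum_{l<d}\log^l(1/u)/l!$, so

$$\Pr(X\in A)\le Cr\log^dn/s.\tag{8}$$

An estimation entry is leaked with probability at most $m/N$, independently of its feature. Its weight is at most $1/r$. Therefore

$$\mathbb E\sum_{i\text{ leaked}}w_i\le n^{-5}+\frac{m^2}{rN}\Pr(X\in A)\le C\frac sn\log^dn.$$

For the diameter, let $j_0=\lfloor\log(m/(r\log^2n))/\log(1/\rho)\rfloor$. By balance, nodes of depth at most $j_0$ have at least $r\log^2n$ entries. On $\mathcal E$ they are not leaves, and their frequencies match their probabilities up to a uniform factor $1+o(1)$.

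Each of the first $j_0$ splits on the path to $x$ therefore removes at least a fraction $\rho'=(1-o(1))\rho/\Lambda$ of the volume, and so of the side being split. Given the input, each side of $L$ has expected length at most $(1-\rho'\pi_0/d)^{j_0}$. This is $O((s/r)^{-\kappa})$, because $s/r\ge n^c$ and the inequality defining $\kappa$ is strict. ∎

For the next two lemmas, assume conditions 1 and 2 of Assumption 4.2. They imply the hypothesis of Theorem 3.2, for some $c>0$, and that

$$b_n:=\frac sn\log^dn+(s/r)^{-\kappa}=o(\underline\tau).$$

**Lemma B.1 (Bias and Variance).** *Let $v$ be regular in some norm, and let $t=\sum_iw_iv(Z_i)$. Then $\|\mu-\bar v(x)\|\le Cb_n$. If $v$ is scalar and $\operatorname{Var}(v\mid X)\ge c$, then $\mathbb E\phi^2\ge c'n\underline\tau^2$.*

*Proof.* Put $\xi_i=v(Z_i)-\bar v(X_i)$ and write

$$t-\bar v(x)=\sum_{i\text{ clean}}w_i\xi_i+\zeta,\qquad\zeta=\sum_{i\text{ leaked}}w_i\xi_i+\sum_iw_i\big(\bar v(X_i)-\bar v(x)\big).$$

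Condition on the indices, the tree's randomness, all features, and all observations that are not clean. By honesty the weights are then fixed, while the clean $\xi_i$ remain independent and centered. So the clean sum has mean zero. Theorem 3.2 gives $\mathbb E\|\zeta\|\le Cb_n$, which proves the first claim.

For the second, use (6) with $h=\xi\,1\{X\in A\}$, and put $\Sigma=\sum_{i\in S}h(Z_i)$. Then $\mathbb E\Sigma=0$, and $\mathbb E\Sigma^2\le Cr\log^dn$ by (8). The same conditioning gives

$$\mathbb E\Big[\Sigma\sum_{i\text{ clean}}w_i\xi_i\Big]=\mathbb E\sum_{i\text{ clean}}w_i1\{X_i\in A\}\operatorname{Var}(v\mid X_i)\ge c-o(1).$$

Since $\zeta$ is bounded,

$$(\mathbb E[\zeta\Sigma])^2\le Cb_nr\log^dn=C\,\frac{b_n}{\underline\tau}\cdot\frac{s/n}{\underline\tau}\to0.$$

Thus $\mathbb E[\phi h]\ge c/2$. Cauchy–Schwarz and (8) give $\mathbb E\phi^2\ge c's/(r\log^dn)$. ∎

**Lemma B.2 (Vector Averages).** *If $v$ takes values in $\mathbb R^{d_\nu}$ and is regular in $\ell_{q'}$, then $\mathbb E\|F^*(v)-\bar v(x)\|_{q'}\le C\Delta_q$.*

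*Proof.* Let $\bar Y$ be the mean of $K$ i.i.d. copies of a scalar $Y$. Symmetrization and Khintchine's inequality give

$$\mathbb E|\bar Y-\mathbb EY|^p\le2^p\,\mathbb E|Y|^p\cdot\begin{cases}K^{1-p},&1\le p\le2,\\(p/K)^{p/2},&p\ge2.\end{cases}$$

A $U$-statistic of order $s$ on at least $n$ points is an average of such means with $K=\lfloor n/s\rfloor$ (Hoeffding, 1963). By Jensen's inequality it obeys the same bound.

Apply this to each coordinate of the three differences $F^*-U^*$, $U^*-V$ and $V-\mu$ from Appendix A. For the first, condition on the bootstrap sample and use $B\ge n/s$. For the second, condition on the pool. Then sum over coordinates, noting that a tree value is a convex combination of values of $v$.

If $q\ge2$, take $p=q'$. If $q<2$, take $p=\min\{q',2\log(ed_\nu)\}$, for which the $\ell_p$ and $\ell_{q'}$ norms agree up to a factor of two. In both cases $\mathbb E\|F^*(v)-\mu\|_{q'}\le C\Delta_q$. Finally, Lemma B.1 bounds the bias by $Cb_n\le C\Delta_q$. ∎

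## C Coverage

**Lemma C.1 (Quantiles).** *Suppose $S^*=b\tau+\mathbb P_n^*\phi+o_P(\tau)$, where $b$ is constant, $\mathbb E\phi=0$, $\mathbb E\phi^2=n\tau^2$ and $\|\phi\|_\infty=o(n\tau)$. Then $G=\mathbb P_N\phi/\tau\to_d\mathcal N(0,n/N)$. Given the pool, the $u$-quantile of $S^*$ is $\tau(b+G+\Phi^{-1}(u)+o_P(1))$.*

*Proof.* The limit of $G$ follows from the Berry–Esseen theorem. Moreover,

$$\operatorname{Var}(\mathbb P_N\phi^2)\le\|\phi\|_\infty^2\,n\tau^2/N=o(n^2\tau^4),$$

so the pool variance of $\phi$ is $n\tau^2(1+o_P(1))$. Apply Berry–Esseen given the pool. The conditional distribution function of $\mathbb P_n^*\phi/\tau-G$ converges uniformly to $\Phi$ in probability. By Markov's inequality, the remainder is also negligible in conditional probability. The quantiles converge because $\Phi$ is continuous and strictly increasing. ∎

**Proof of Theorem 4.3.** By Hölder's inequality, $\|\mathbf W(\hat\nu^*-\nu_0)\|=O_P(\chi)=o_P(1)$ uniformly in $Z$. Apply Lemma B.2 with $q=2$ on a finite net of $\Theta$, and use the Lipschitz continuity of the score. This gives

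$$\sup_{\theta\in\Theta}\big\|F^*(\psi(\,\cdot\,;\theta,\mathbf W\hat\nu^*))-\mathbb E[\psi(Z;\theta,\mathbf W\nu_0)\mid X=x]\big\|=o_P(1).$$

By identifiability, $\delta=\hat\theta^*-\theta_0=o_P(1)$. A Taylor expansion of the estimating equation gives

$$0=F^*(\psi_0)+F^*(\dot\psi)\delta+F^*(D)(\hat\nu^*-\nu_0)+O_P(\|\delta\|^2+\chi^2).$$

By Lemma B.2, both $F^*(\psi_0)$ and $F^*(\dot\psi)-\Gamma$ are $O_P(\sqrt{s/n})$. Local orthogonality, Lemma B.2 and Hölder's inequality bound the third term by $O_P(\chi\Delta_q)$. This step needs no independence between the stages.

It follows that $\delta=O_P(\sqrt{s/n})$. Substituting back,

$$\langle\beta,\delta\rangle=F^*(v_0)+O_P(s/n+\chi\Delta_q+\chi^2)=F^*(v_0)+o_P(\underline\tau).$$

Let $\phi$ be the function (1) for the tree average of $v_0$, and put $\tau^2=\mathbb E\phi^2/n$. Lemma B.1 and (7) give

$$c\underline\tau\le\tau\le C\sqrt{s/n},\qquad\mu=o(\tau),\qquad\|\phi\|_\infty\le Cs=o(n\tau).$$

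Theorem 3.1 now gives $\langle\beta,\delta\rangle=\mathbb P_n^*\phi+o_P(\tau)$. Lemma C.1 with $b=0$ yields the quantile expansion. The coverage is then $\Pr(|G|\le z)+o(1)$. ∎

**Remark C.2 (The Original Forest).** The same arguments apply without resampling. Take $N=n$ and draw $I$ without replacement. No index is leaked, and (2) replaces Theorem 3.1. Let $\phi_{\rm o}$ be the resulting function (1), and put $\sigma_n^2=\mathbb E\phi_{\rm o}^2/n$. If the assumptions hold for $\hat\nu$ and $\hat\theta$, then $\langle\beta,\hat\theta-\theta_0\rangle/\sigma_n\to_d\mathcal N(0,1)$. Nothing forces $\phi_{\rm o}$ to be close to $\phi$.

## D Omitted Proofs from Section 5

**Proof of Theorem 5.1.** Apply Lemma B.2 with $q=1$, in dimensions $d_\nu$ and $d_\nu^2$. With probability tending to one, the gradient of the loss at $\nu_0$ has maximum norm at most $\lambda/2$, and $\hat\Sigma=F^*(WW^\top)$ is entrywise within $\lambda$ of $\mathbb E[WW^\top\mid X=x]$.

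Let $S$ be the support of $\nu_0$ and let $\delta=\hat\nu^*-\nu_0$. Optimality gives

$$0\le\delta^\top\hat\Sigma\delta\le3\lambda\|\delta_S\|_1-\lambda\|\delta_{S^c}\|_1.$$

Hence $\|\delta\|_1\le4\sqrt k\|\delta\|_2$, and $(c-16k\lambda)\|\delta\|_2^2\le3\lambda\sqrt k\|\delta\|_2$. Since $k\lambda\to0$, we get $\|\delta\|_1\le Ck\lambda$. ∎

**Proof of Theorem 5.2.** For (a), $\Delta_q\le C(s/n)^{1/4}$, so $\chi^2+\chi\Delta_q\le C(s/n)^{1/2+\epsilon}=o(\underline\tau)$.

For (b) we use a memorizing learner, in the spirit of the overfitting example of Chernozhukov et al. (2018). Let $X$ be uniform, let $T$ and $Y$ be random signs, and let $W$ be a uniform standard basis vector of $\mathbb R^{n^3}$, all independent. Use the residualized score

$$\psi=(Y-\langle W,\nu\rangle-\theta T)T,\qquad\theta_0=0,\quad\nu_0=0.$$

Assumption 4.1 holds with $\Theta=[-2,2]$. With probability tending to one, the $W_i$ in the pool are distinct.

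Put $\epsilon=(1/4-1/q)/3$ and $\delta=(s/n)^{1/2-\epsilon}$. The learner returns $-\delta\sum_iT_iW_i$, summed over the distinct first-stage observations with $X_i\in A$. By (8), this vector has $\ell_q$ norm $O_P((s/n)^{1/4+2\epsilon}\log^dn)$. If the norm exceeds $(s/n)^{1/4+\epsilon}$, the learner returns zero instead. That event has vanishing probability.

Let $\bar a_i$ be the total second-stage forest weight on pool index $i$, set to zero if $X_i\notin A$. Let $E_i$ indicate that $i$ occurs in the first-stage half. With probability tending to one,

$$\hat\theta^*=F^*(YT)+\delta\sum_i\bar a_iE_i.$$

Since $L\subset A$ on $\mathcal E$, we have $\sum_i\bar a_i\to1$ in probability. Two different trees share a pool index with feature in $A$ with probability at most $2s^2\Pr(X\in A)/n$. Therefore

$$\mathbb E\sum_i\bar a_i^2\le B^{-1}+2s^2\Pr(X\in A)/n\to0.$$

The $E_i$ are independent of the $\bar a_i$, are negatively correlated, and have mean tending to $1-e^{-1/2}$. Also $F^*(YT)=O_P(\sqrt{s/n})=o_P(\delta)$ by Lemma B.2. Hence $\hat\theta^*/\delta\to1-e^{-1/2}$ in probability. Both endpoints of the percentile interval are then positive with probability tending to one. ∎

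## E Omitted Proofs from Section 6

In both constructions the rule first checks $\mathcal E$. If $\mathcal E$ fails, it uses median splits along uniformly chosen coordinates. Write $k_i$ for the multiplicity of index $i$ in the estimation half, so that $m\le\sum_ik_i^2$ and $\mathbb E\sum_ik_i^2\le m(1+m/n)$.

### E.1 Proof of Theorem 6.1

Take $s\asymp n^a$ with $a<1$ close to one, and $B=n$. Choose an integer $\ell$ with $\log^3n\le m2^{-\ell}<2\log^3n$, and put $r=\lceil\frac23m2^{-\ell}\rceil$. Then $\ell\asymp\log n$, and Assumption 4.2 holds.

On $\mathcal E$, the tree splits cells at their midpoints down to depth $\ell$. Each split uses the first coordinate with probability $\eta$. If all input features are distinct, $\eta=1/2$. Otherwise $\eta$ is drawn once per tree, uniformly from $[1/4,3/4]$.

On $\mathcal E$, every cell count is within a factor $1+O(1/\log n)$ of its mean, so Specification 1 holds. The weights ignore $Y$, so both the original and the resampled forest are unbiased.

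The leaf is the dyadic rectangle containing $x$ with sides $2^{-j}$ and $2^{-(\ell-j)}$, where $j\sim\mathrm{Bin}(\ell,\eta)$. A resampled input has a repeat except with probability $e^{-s(s-1)/2n}$. For both forests we may therefore treat $L$ as independent of the data, outside an event of probability $O(n^{-5})$.

Compare the tree value $t$ with $t^\circ=(2^\ell/m)\sum_ik_iY_i1\{X_i\in L\}$. We have $\mathbb E(t^\circ)^2\le2^{\ell+1}/m$ and $|t^\circ|\le n$. Outside the exceptional event, $|t-t^\circ|\le C|t^\circ|/\log n$. By (7), the influence functions of $t$ and $t^\circ$ differ by $O(2^\ell/\ell^2)$ in squared $L^2$ norm.

The influence function of $t^\circ$ is $2^\ell Y\Pr(X\in L\mid X)$. For an independent copy $(L',j')$, its second moment is

$$2^{2\ell}\,\mathbb E\operatorname{vol}(L\cap L')=2^\ell\,\mathbb E\,2^{-|j-j'|}.$$

For the original forest, $\mathbb E2^{-|j-j'|}\ge\Pr(j=j')=\binom{2\ell}{\ell}4^{-\ell}\ge1/(2\sqrt\ell)$. For the resampled forest, each value $i$ of $j$ has probability at most

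$$2\int_0^1\binom\ell i\eta^i(1-\eta)^{\ell-i}\,d\eta=\frac2{\ell+1},$$

so $\mathbb E2^{-|j-j'|}\le6/(\ell+1)$. Hence $\tau^2/\sigma_n^2=O(\ell^{-1/2})\to0$.

By Remark C.2, $\hat\theta/\sigma_n\to_d\mathcal N(0,1)$, and by projection $\operatorname{Var}(\hat\theta)\ge\sigma_n^2$. Theorem 3.1 gives $\mathbb E(\hat\theta^*)^2=O(\tau^2)$. So $\hat\tau$ and both bootstrap quantiles are $O_P(\tau)=o_P(\sigma_n)$.

The normal interval thus lies within $o_P(\sigma_n)$ of $\hat\theta$, and the basic interval lies within $o_P(\sigma_n)$ of $2\hat\theta$. Each contains zero with vanishing probability. The percentile interval is exact by Theorem 4.3. ∎

### E.2 Proof of Theorem 6.2

Put $r'=3r/2$, $h=r'/m$ and $\lambda=m/n$. The hypotheses give $\lambda\to0$, $h\to0$ and $\lambda r/\log n\to\infty$. On $\mathcal E$, each of the windows $L_-=[x-h,x]$ and $L_+=[x,x+h]$ contains $r'(1+O(\sqrt{\log n/r}))$ estimation entries.

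*The rule.* Let $S_\pm$ be the sum of $Y$ over the estimation entries in $L_\pm$. Split the difference into its leaked and clean parts:

$$S_+-S_-=\Delta_{\rm leak}+\Delta_{\rm clean}.$$

The rule can compute $\Delta_{\rm leak}$ by matching estimation features against the splitting half. It selects the window $L_\varsigma$, where $\varsigma=\operatorname{sign}\Delta_{\rm leak}$ and a zero is resolved by a fair coin. On data without repeats, this is just a coin flip.

The selected window, with $g\in[r,2r-1]$ entries, can be made a leaf as follows.

1. Split at $x$, assigning $x$ to the selected side. The window now lies at one end of its node.
2. While that node has more than $5g$ entries, split it at the median. Since $M\le g$, each child keeps at least $2g$ entries and at least 40% of the node.
3. Split off the window. The node has between $2g$ and $5g$ entries, so this split is balanced.

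Complete the other nodes by median splits. Specification 1 then holds.

*Decomposition.* Put $\tau^2=\lambda/(2r')$. Since $\mathbb ES_\pm^2\le2r'$, the tree value differs from $S_\varsigma/r'$ by $O(\sqrt{\log n}/r)=o(\tau)$ in $L^2$. By Jensen's inequality, the same holds for the forest averages. Now write

$$\frac{S_\varsigma}{r'}=\frac{S_++S_-}{2r'}+\frac{\varsigma\,\Delta_{\rm clean}}{2r'}+\frac{|\Delta_{\rm leak}|}{2r'}.$$

Each term has $L^2$ norm $O(r^{-1/2})$, so each has remainder $o(\tau)$ in Theorem 3.1. It remains to find their means and influence functions.

The first term has mean zero and influence function $\phi=Y1\{|X-x|\le h\}/(2h)$. This satisfies $\mathbb E\phi^2=\|\phi\|_\infty=n\tau^2=o(n\tau)$.

The second term has mean zero and influence function zero. Indeed, given the indices, $\varsigma$ and $\Delta_{\rm clean}$ are independent and symmetric, and $Z_1$ enters at most one of them.

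For the third term, write $\Delta_{\rm leak}=\sum_ik_iE_i\epsilon_i$. Here $E_i$ indicates that $i$ occurs in the splitting half, and $\epsilon_i=Y_i(1_{L_+}-1_{L_-})(X_i)$. The $\epsilon_i$ are i.i.d., symmetric and bounded by one, with variance $2h$.

The $E_i$ are independent of the $k_i$, are negatively correlated, and have mean $\lambda(1+o(1))$. Also $\sum_ik_i^2=m(1+o_P(1))$, and $\max_ik_i\le M_0$ with probability tending to one. Since $m\lambda\to\infty$, Chebyshev's inequality gives $\sum_ik_i^2E_i=m\lambda(1+o_P(1))$.

Given the indices, $\Delta_{\rm leak}$ is thus a sum of bounded independent terms with variance $2r'\lambda(1+o_P(1))\to\infty$. So $\Delta_{\rm leak}/\sqrt{2r'\lambda}\to_d\mathcal N(0,1)$, and its second moments are bounded. The third term therefore has mean $(\sqrt{2/\pi}+o(1))\tau$ and $L^2$ norm $O(\tau)$. By (7), its influence function contributes only $O_P(\tau\sqrt{s/n})$.

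Altogether,

$$\hat\theta^*=\sqrt{2/\pi}\,\tau+\mathbb P_n^*\phi+o_P(\tau).$$

By Lemma C.1, the coverage converges to $\Pr(|G+\sqrt{2/\pi}|\le z)$ with $G$ standard normal, as claimed. ∎
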